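# The Sample Complexity of Auditing Probabilistic Maintenance Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic commitment to maintain a condition is riskier for its recipient than a commitment to enable one. The proposed remedy is for the provider to promise a more detailed profile. We prove a limit of this remedy: the detailed promise is expensive to check.

We consider a binary condition that toggles at most once and a promise covering $T$ steps. An auditor observes independent episodes. It must distinguish harmless providers from those that cost some recipient $\varepsilon$, where one toggle is worth at most $1$ to a recipient. Fix $\varepsilon$ and the promised probability $p\in(0,1)$ of no toggle. For enablement, the number of episodes needed is bounded independently of $T$. For maintenance promises with risk $O(1/T)$ per step, it is $\Theta(T^{1-1/k})$ whenever $\varepsilon_k(p)<\varepsilon<\varepsilon_{k-1}(p)$, for an infinite sequence of thresholds that we determine exactly. The exponent tends to $1$ as $\varepsilon\to0$. For a constant-risk promise, it still tends to $1$ if the provider may lower its risk by only a fixed positive fraction.

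## 1 Introduction

An agent that plans around another agent's commitment needs a good model of the promise and a reason to believe that the promise is kept. Zhang, Durfee and Singh [2019] studied the first need. For an *enablement* commitment, they showed that a recipient with a pessimistic model earns at least the expected value it planned for. For a *maintenance* commitment the corresponding guarantee fails. They suggested that the provider should then give up flexibility and commit to a more detailed profile, a conclusion developed in [Zhang *et al.*, 2020; 2023]. The 2019 paper assumes a faithful provider, and appeals to reputation as the reason for being faithful.

A reputation has to rest on evidence, and a shared reputation has to be valid for recipients with different tasks. We therefore ask how many episodes of a provider's behavior an auditor must see before it can vouch for the provider to all recipients.

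For enablement, the number does not grow with the commitment time $T$ (Theorem 1). For maintenance, a detailed promise does restore the missing guarantee, exactly when the provider stays within the promised risk at every step (Lemma 2). But if the promised risk is spread over time, checking this takes $\Theta(T^{1/2})$, $\Theta(T^{2/3})$, $\Theta(T^{3/4}),\dots$ episodes as the harm to be detected falls through a sequence of explicit thresholds (Theorems 2 and 3). The lower bound holds even against providers that meet the promised survival probability at all $T$ time points. Theorem 4 shows how the cost depends on the flexibility left to the provider.

Our tools come from distribution testing. Testing equality with a known distribution on $T$ points takes $\Theta(\sqrt T)$ samples [Paninski, 2008]. Tolerating a constant total variation error raises this to $\Theta(T/\log T)$ [Valiant and Valiant, 2011]. Canonne *et al.* [2022] and Kania *et al.* [2025] treat intermediate tolerances. Those results do not determine our rates, because the harmless profiles do not form a ball around the promise. They are the profiles that dominate it in the hazard rate order [Shaked and Shanthikumar, 2007]. The closest one-sided result we know is the moment-matching lower bound for testing an orthant under Gaussian noise [Blanchard *et al.*, 2018].

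We borrow three ideas:

- moment matching and its duality with polynomial approximation [Raskhodnikova *et al.*, 2009; Valiant, 2011; Wu and Yang, 2016];
- estimating power sums by $k$-fold collisions at the rate $T^{1-1/k}$ [Acharya *et al.*, 2017];
- splitting domain elements [Diakonikolas and Kane, 2016; Goldreich, 2016].

Our technical contribution is to locate every transition exactly. Harm is not a sum of separate functions of the per-step risks, because an early toggle preempts the later ones. We handle this with extremal polynomials that vary over time according to a backward recursion. The same polynomials yield both the audit and the providers that are hardest to catch.

## 2 Preliminaries

We use the model of Zhang *et al.* [2019]. A recipient is a finite MDP with horizon $H>T$ and states $(l,u)$. The local state $l$ includes the time. It evolves according to $P_l(l'\mid(l,u),a)$ and yields reward $R(l')$. The feature $u\in\{u^+,u^-\}$, which we picture as an open or closed gate, evolves independently of the recipient and toggles at most once. It starts at $u^-$ for enablement and at $u^+$ for maintenance.

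### 2.1 Profiles and Promises

Let $\tau$ be the first time $t$ with $u_t\ne u_0$. A *profile* is a vector $h\in[0,1]^T$ of hazards $h_t=\Pr(\tau=t\mid\tau\ge t)$. Its survival probabilities are $S_t=\prod_{s\le t}(1-h_s)$.

The provider announces a profile $q$, called its *promise*, with survival probabilities $S^q_t$. Throughout,

$$p=S^q_T\in(0,1),\qquad \Lambda=\ln(1/p),\qquad \bar q=\max_t q_t .$$

Note that $1-p\le\sum_tq_t\le\Lambda$, and that $\sum_t q_t\to\Lambda$ as $\bar q\to0$. The *constant promise* has $q_t=1-p^{1/T}$ for all $t$. It is the Constant profile of Zhang *et al.* [2019].

The recipient plans with $q$. Let $V_q^*$ be its optimal value function and $v_q^*$ the value of its initial state. Its policy $\pi_q$ is optimal for $q$ in every state, which accounts for replanning after unexpected toggles. We write $v_h^{\pi_q}$ for the value of this policy when the true profile is $h$.

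### 2.2 Harm and Audits

The first two assumptions are those of Zhang *et al.* [2019]. The third fixes the unit of reward.

**Assumption 1.** For every profile, the action that the optimal policy takes in $(l,u^-)$ has the same local transition law in $(l,u^+)$.

**Assumption 2.** The true and promised dynamics agree after time $T$. A feature that has not toggled then stays at $u^-$ for enablement, and toggles at $T+1$ for maintenance.

**Assumption 3.** The *stake* $d(l)=V^*_q(l,u^+)-V_q^*(l,u^-)$ is at most $1$ for all local states at times $1,\dots,T$.

**Definition 1.** The *harm* of $h$ under promise $q$ is

$$D(h)=\sup\big(v_q^*-v_h^{\pi_q}\big),$$

where the supremum is over all recipients satisfying these assumptions.

The equality $D(h)=0$ is the guarantee that Zhang *et al.* [2019, Lemma 2] prove for the pessimistic enablement profile. Their Lemma 1 places every optimal value between $v^*_{M^-}$ and $v^*_{M^+}$, the values with the gate always closed and always open. Hence suboptimality is at most $v^*_{M^+}-v^*_{M^-}+D(h)$, which is the bound of their Theorem 1 when the harm is zero.

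**Definition 2.** An *$\varepsilon$-audit* knows $q$ and observes $\min(\tau,T+1)$ in $n$ independent episodes with the same unknown profile $h$. It may randomize. It must accept with probability at least $2/3$ if $D(h)=0$, and reject with probability at least $2/3$ if $D(h)\ge\varepsilon$. The least possible $n$ is $N(q,\varepsilon)$.

We will use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [Massart, 1990]. It states that the empirical survival probabilities from $n$ episodes satisfy $\Pr(\max_t|\widehat S_t-S_t|\ge\rho)\le2e^{-2n\rho^2}$.

## 3 Theoretical Analysis

We begin with a version of the standard simulation identity for MDPs.

**Lemma 1.** For each recipient there are numbers $d_t\le1$, independent of $h$, such that

$$v_q^*-v_h^{\pi_q}=\pm\sum_{t=1}^TS_{t-1}(h_t-q_t)\,d_t .$$

The sign is $+$ for maintenance and $-$ for enablement. For maintenance, $d_t\ge0$.

*Proof.* Let $d_t$ be the expectation of $d(l_t)$ under $\pi_q$ when no toggle occurs before time $t$. Consider the reward collected so far plus $V_q^*$ of the current state. By the Bellman equation, its increments have conditional mean zero under $q$.

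Under $h$, the transition into time $t$ differs only if $t\le T$ and $u$ has not yet toggled. In that case $l_t$ has the same law as under $q$ and is conditionally independent of $u_t$, while the toggle probability changes by $h_t-q_t$. Summing the expected increments gives the identity.

For maintenance, $u^-$ is absorbing. By Assumption 1, a recipient in $(l,u^+)$ can copy the actions it would take from $(l,u^-)$ and obtain the same law of local trajectories. Hence $d(l)\ge0$. □

### 3.1 Auditing Enablement

**Theorem 1.** For every enablement promise, $N(q,\varepsilon)\le\lceil4(1+\Lambda)^2/\varepsilon^2\rceil$.

*Proof.* Fix a recipient. Let $\psi(t)$ be the expected return of $\pi_q$ when the gate opens at time $t$, and let $\psi(T+1)$ be its return when the gate never opens.

We have $\psi(t)\ge\psi(t+1)$. Indeed, the local trajectories have the same law through time $t$. Once the gate is open, $\pi_q$ is optimal, and by Assumption 1 one available policy is to act as if the gate opened later or never.

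Applying Lemma 1 to the profiles that toggle at once and never gives $\psi(1)-\psi(T+1)\le1+\Lambda$. Summation by parts now yields

$$v_q^*-v_h^{\pi_q}=\sum_{t=1}^T(S_t-S_t^q)\big(\psi(t)-\psi(t+1)\big)\le(1+\Lambda)\max_t\,(S_t-S_t^q)_+ .$$

Conversely, suppose $S_t>S^q_t$. Consider a recipient that must make one delivery at time $t$. A detour costs $1$. Using the gate costs $0$ if it is open and $2$ if it is closed. This recipient loses $S_t-S^q_t$, so $D(h)>0$.

It therefore suffices to accept exactly when $\max_t(\widehat S_t-S_t^q)<\varepsilon/(2+2\Lambda)$. By the DKW inequality, the error probability is at most $2e^{-2}<1/3$. □

### 3.2 Harm Thresholds for Maintenance

From now on all commitments are maintenance commitments.

**Lemma 2.** $D(h)=\sum_{t=1}^TS_{t-1}(h_t-q_t)_+$. In particular, $D(h)=0$ if and only if $h_t\le q_t$ for all $t$.

*Proof.* Lemma 1 gives the upper bound. For the lower bound, let $A=\{t:h_t>q_t\}$ and $0<\xi<1-\bar q$.

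For each $t\in A$, the recipient may accept a job at time $t-1$ and receive $q_t+\xi$. It must then deliver at time $t$, with the costs used in the proof of Theorem 1. An action specifies both how to deliver and whether to accept the next job. The local state records the time, any pending job and the last reward. Only using the gate has an effect that depends on $u$, and this is never optimal when the gate is closed. Thus Assumption 1 holds.

The policy $\pi_q$ accepts jobs exactly while the gate is open. Therefore $v_q^*\ge0$, and

$$v_h^{\pi_q}\le T\xi-\sum_{t\in A}S_{t-1}(h_t-q_t).$$

The stake is at most $1+T\xi$. Divide the rewards by $1+T\xi$ and let $\xi\to0$.

For the last claim, the first $t$ with $h_t>q_t$ has $S_{t-1}\ge p>0$. □

This recipient could earn $0$ by declining every job. So a harm of $D(h)$ can leave a recipient almost $D(h)$ worse off than if it had ignored the commitment.

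We call $h$ *faithful* if $h_t\le q_t$ for all $t$. An auditor that sees $j$ episodes toggle at the same step learns about the $j$th moment of the relative hazards $h_t/q_t$. This leads us to ask how well polynomials of degree $k$ can detect the function $(y-1)_+$.

Fix $k\ge2$, and let $C_j$ be the Chebyshev polynomial defined by $C_j(\cos\theta)=\cos j\theta$. For $a\in[0,1]$, put

$$K_a(y)=\Big(\tfrac{1+a}2\,C_k(\sqrt y)+\tfrac{1-a}2\,C_{k-2}(\sqrt y)\Big)^2 .$$

The expression being squared is of the classical Bernstein–Szegő type [Szegő, 1975]. By parity, $K_a$ is a polynomial of degree $k$ in $y$. The addition formulas give

$$K_a(\cosh^2\theta)=\big(\cosh\theta\cosh((k-1)\theta)+a\sinh\theta\sinh((k-1)\theta)\big)^2,\tag{1}$$

$$K_a(\cos^2\theta)=\Big(\operatorname{Re}\big[e^{\mathrm i(k-1)\theta}(\cos\theta+\mathrm ia\sin\theta)\big]\Big)^2.\tag{2}$$

Define $m(a)=\max_{y\ge1}(y-1)/K_a(y)$. By (1), $K_a(y)\ge y^2$ for $y\ge1$, so the maximum is attained. Also by (1), $m$ is nonincreasing. Its extreme values are

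$$\delta_k=m(1)=\max_{\theta>0}\frac{\sinh^2\theta}{\cosh^2(k\theta)},\qquad \gamma_k=m(0)=\max_{\theta>0}\frac{\tanh^2\theta}{\cosh^2((k-1)\theta)} .$$

Every maximizer $y^*$ satisfies $\delta_k\le m(a)\le1/y^*$. Hence $1<y^*\le1/\delta_k$, and $m$ is continuous.

The map $a\mapsto(1-a^2)m(a)$ is continuous and strictly decreasing from $\gamma_k$ to $0$. We can therefore define a function $\varphi$ by

$$g=(1-a^2)\,m(a),\qquad\varphi(g)=a^2m(a).$$

It is continuous and positive on $[0,\gamma_k)$, and

$$\delta_k-g\le\varphi(g)\le\gamma_k-g.\tag{3}$$

**Definition 3.** Set $\varepsilon_1(p)=1-p$ and $\delta_1=1$. For $k\ge2$, the *threshold* $\varepsilon_k(p)$ is the solution of

$$\int_0^{\varepsilon_k(p)}\frac{dg}{\varphi(g)}=\ln\frac1p .$$

By (3), the integral diverges at $\gamma_k$. The solution thus exists, is unique and is continuous in $p$. Integrating (3), and using $\tanh\theta<\sinh\theta$ for the last inequality, gives

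$$(1-p)\delta_k\le\varepsilon_k(p)\le(1-p)\gamma_k<(1-p)\delta_{k-1}.\tag{4}$$

So the thresholds strictly decrease with $k$.

To find their order, write $k\sqrt{\delta_k}=\max_{x>0}k\sinh(x/k)/\cosh x$. As $k$ grows, these functions decrease to $x/\cosh x$. They are dominated by the function for $k=2$, which vanishes at infinity. Hence

$$k^2\delta_k\downarrow\lambda^2,\qquad\text{where }\lambda=\max_{x>0}\frac{x}{\cosh x}=0.6627\ldots\tag{5}$$

is the Laplace limit constant.

**Lemma 3.** Let $g\in[0,\gamma_k)$ correspond to $a\in(0,1]$, and put $f_g=m(a)K_a$.

(i) $f_g(y)\ge(y-1)_+$ for $y\ge0$, and $f_g(x)\le\varphi(g)+gx$ for $x\in[0,1]$.

(ii) There are random variables $X\in[0,1]$ and $Y\in[0,1/\delta_k]$ with the same first $k$ moments such that $\mathbb E(Y-1)_+=\varphi(g)+g\,\mathbb EY$.

*Proof.* The first inequality follows from the definition of $m$ and the nonnegativity of $K_a$ on $[0,\infty)$. Let $x=\cos^2\theta$ with $\theta\in[0,\pi/2]$. Equation (2) gives

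$$f_g(x)=(\varphi(g)+gx)\cos^2\omega(\theta),\qquad\omega(\theta)=(k-1)\theta+\arg(\cos\theta+\mathrm ia\sin\theta).$$

This proves (i).

The phase $\omega$ increases continuously from $0$ to $k\pi/2$. Hence there are points $1=x_0>x_1>\dots>x_k=0$ with $f_g(x_i)=\varphi(g)+gx_i$ for even $i$, and $f_g(x_i)=0$ for odd $i$.

Let $y^*$ attain $m(a)$, so that $f_g(y^*)=y^*-1$. The Lagrange coefficient $\ell_i=\prod_{j\ne i}(y^*-x_j)/(x_i-x_j)$ has sign $(-1)^i$. Every polynomial $r$ of degree at most $k$ therefore satisfies

$$r(y^*)+\sum_{i\text{ odd}}|\ell_i|\,r(x_i)=\sum_{i\text{ even}}\ell_i\,r(x_i).$$

Each side integrates $r$ against a positive measure. Taking $r=1$ shows that the two measures have equal mass. Normalize them to obtain the laws of $Y$ (left) and $X$ (right). Their first $k$ moments agree, and

$$\mathbb E(Y-1)_+=\mathbb Ef_g(Y)=\mathbb Ef_g(X)=\varphi(g)+g\,\mathbb EX=\varphi(g)+g\,\mathbb EY.\qquad\square$$

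**Example: Two Providers That Pairs Cannot Separate.** For $k=2$ we have $m(a)=1/(4+4a)$. Integration gives $\varepsilon_2(p)=(1-a)/4$, where $a\in(0,1)$ solves $ae^{1-1/a}=p$.

At $g=0$, Lemma 3 describes two providers. The faithful one takes its full permitted risk on a random three quarters of the steps, and no risk on the rest. The harmful one takes half its permitted risk on a random three quarters of the steps, and $3/2$ of it on the rest. In both cases the relative hazard has first and second moment $3/4$.

To obtain the exact thresholds, we let $g$ vary with time. It represents the harm that can still be concealed in the remaining steps. Define

$$g_T=0,\qquad g_{t-1}=g_t+q_t\varphi(g_t).\tag{6}$$

**Lemma 4.** All $g_t$ lie in $[0,(1-p)\gamma_k]$. For fixed $p$, $g_0\to\varepsilon_k(p)$ as $\bar q\to0$. Moreover, every profile $h$ satisfies

$$\sum_{t=1}^TS_{t-1}\big(q_t\varphi(g_t)+h_tg_t\big)=g_0.\tag{7}$$

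*Proof.* By (3), $\gamma_k-g_{t-1}\ge(1-q_t)(\gamma_k-g_t)$, which gives the range.

The sum $\sum_tq_t=\sum_t(g_{t-1}-g_t)/\varphi(g_t)$ is a Riemann sum for $\int_0^{g_0}dg/\varphi(g)$ with mesh at most $\bar q$. On $[0,(1-p)\gamma_k]$, the integrand is uniformly continuous and at least $1$. Since $\sum_tq_t\to\Lambda$, the limit follows.

Finally, the $t$th term of (7) equals $S_{t-1}g_{t-1}-S_tg_t$, so the sum telescopes. □

### 3.3 Lower Bound for Maintenance

We draw the provider's profile at random, once, before the episodes begin.

**Lemma 5.** Let $k\ge1$, $b\ge1$ and $b\bar q\le1$. For each $t$, let $X_t,Y_t\in[0,b]$ have the same first $k$ moments. Form random profiles $h^X_t=q_tX_t$ and $h^Y_t=q_tY_t$, independently over $t$.

(i) $D$ is $1$-Lipschitz in each hazard, and $\operatorname{Var}D(h^Y)\le b^2\Lambda\bar q$.

(ii) Suppose a test with $n$ episodes rejects with overall probability at most $1/3$ under $h^X$ and at least $3/5$ under $h^Y$. Then $n\ge c\,\bar q^{\,-k/(k+1)}$, where $c>0$ depends only on $k$, $b$ and $p$.

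*Proof.* (i) The part of $D$ that depends on $h_t$ is $S_{t-1}[(h_t-q_t)_++(1-h_t)D']$, where $D'\in[0,1]$ depends only on later hazards. Its slope lies in $[-1,1]$. The Efron–Stein inequality then bounds the variance by $\sum_t(bq_t)^2\le b^2\Lambda\bar q$.

(ii) We may assume $2nb\bar q\le1$, since otherwise the claim is immediate. Reveal all episodes together, one time step at a time. Suppose $r\le n$ episodes have not toggled before step $t$. The hazard $h_t$ is independent of everything revealed so far. So the probability that exactly a given set of $i$ of these episodes toggles at step $t$ is $\mathbb E[h_t^i(1-h_t)^{r-i}]$.

Expand this in powers of $h_t$. The terms of degree at most $k$ agree for $h^X$ and $h^Y$. The $\ell_1$ distance between the two conditional laws is therefore at most

$$\sum_{j=k+1}^{r}\sum_{i=0}^j\binom ri\binom{r-i}{j-i}(bq_t)^j=\sum_{j=k+1}^{r}\binom rj(2bq_t)^j\le\sum_{j>k}\frac{(2nbq_t)^j}{j!}\le(2nbq_t)^{k+1}.$$

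Couple the two experiments step by step. Their total variation distance is at most

$$\sum_t(2nbq_t)^{k+1}\le\Lambda(2nb)^{k+1}\bar q^{\,k}.$$

The test requires this distance to be at least $3/5-1/3$, which gives the claim. □

**Theorem 2.** Fix $p$, $k\ge1$ and $0<\varepsilon<\varepsilon_k(p)$. There is $c>0$ such that every promise with sufficiently small $\bar q$ satisfies

$$N(q,\varepsilon)\ge c\,\bar q^{\,-k/(k+1)} .$$

The bound remains true if the audit is only required to reject profiles with $D(h)\ge\varepsilon$ that also satisfy $S_t\ge S_t^q$ for every $t$.

*Proof.* For $k\ge2$, take $(X_t,Y_t)$ from Lemma 3 with $g=g_t$, and let $b=1/\delta_k$. Since $Y_t$ is independent of $S_{t-1}$, Lemmas 2–4 give

$$\mathbb ED(h^Y)=\sum_t\mathbb E[S_{t-1}]\,q_t\big(\varphi(g_t)+g_t\mathbb EY_t\big)=g_0\longrightarrow\varepsilon_k(p).$$

For $k=1$, take $X_t=1$, and let $Y_t$ equal $b$ with probability $1/b$ and $0$ otherwise. Then $\mathbb ED(h^Y)=(1-1/b)(1-p)$, which exceeds $\varepsilon$ for a large constant $b$.

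In both cases $h^X$ is always faithful. By Lemma 5(i), $D(h^Y)\ge\varepsilon$ with probability tending to $1$ as $\bar q\to0$. Any audit thus satisfies the hypothesis of Lemma 5(ii), and the bound follows.

For the second statement, let $t_0$ be the first time with $\sum_{s\le t_0}q_s\ge\bar q^{1/3}$. Reset $X_t=Y_t=0$ for $t\le t_0$. The moments still match. By Lemma 5(i), the harm changes by $O(\bar q^{1/3})$.

Under $h^Y$ we now have $S_t=1$ for $t\le t_0$. For $t>t_0$, the bound $\mathbb EY_s\le1$ gives

$$\mathbb ES_t\ge S_t^q/S_{t_0}^q\ge S_t^q\exp(\bar q^{1/3}).$$

The martingale $S_t/\mathbb ES_t$ has mean $1$, and its variance at time $T$ is

$$\prod_t\Big(1+\frac{\operatorname{Var}h_t}{(1-\mathbb Eh_t)^2}\Big)-1=O(\bar q).$$

By Kolmogorov's maximal inequality, it ever falls below $\exp(-\bar q^{1/3})$ with probability $O(\bar q^{1/3})$. So with probability tending to $1$, the profile $h^Y$ has harm at least $\varepsilon$ and satisfies $S_t\ge S_t^q$ for all $t$. Lemma 5(ii) applies as before. □

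The providers in the second statement keep the commitment $(t,S^q_t)$, in the sense of Zhang *et al.* [2019], for every $t\le T$. Adding time points to the commitment therefore does not exclude them.

### 3.4 A Matching Audit for Maintenance

We first treat the constant promise, and write $q$ for its common hazard. Note that $(1-p)/T\le q\le\Lambda/T$.

**Lemma 6.** Fix $p$, $k\ge2$ and $B,\eta>0$. Let $F_t(y)=\sum_{j=0}^kc_{tj}y^j$ be known polynomials with $|c_{tj}|\le B$, and put

$$Z(h)=\sum_tqS_{t-1}F_t(h_t/q).$$

There is a test with $O(T^{1-1/k})$ episodes that accepts every faithful $h$ with $Z(h)\le0$ and rejects every $h$ with $Z(h)\ge\eta$, each with probability at least $2/3$.

*Proof.* Put $z_t=S_{t-1}h_t/q$, $\mu_k=q\sum_tz_t^k$ and $\mu=1+\Lambda+\mu_k$. Since $z^j\le1+z^k$, we have $q\sum_tz_t^j\le\mu$ for $0\le j\le k$.

*Collision statistics.* Take $n=\lceil Lq^{-(1-1/k)}\rceil$ episodes, where $L\ge k$ is a constant chosen below. Let $n_t$ of them toggle at step $t$. For $1\le j\le k$ and weights $|\beta_t|\le W$, define

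$$U_j(\beta)=q^{1-j}\sum_t\beta_t\binom{n_t}j\Big/\binom nj,\qquad\text{so that}\qquad\mathbb EU_j(\beta)=q\sum_t\beta_tz_t^j .$$

This statistic is an average over $j$-subsets of the episodes. Terms for disjoint subsets are independent. Terms for subsets sharing $i\ge1$ episodes have covariance at most $W^2q^{2-i}\sum_tz_t^{2j-i}$, and such pairs form a fraction at most $(k^2/n)^i$ of all pairs. Since $nq\ge Lq^{1/k}$,

$$\operatorname{Var}U_j(\beta)\le\frac{k^{2k}W^2}L\sum_{i=1}^jq^{2-i/k}\sum_tz_t^{2j-i}.$$

If $2j-i\le k$, the $i$th summand is at most $q^{1-i/k}\mu\le\mu$. Otherwise $\sum_tz_t^{2j-i}\le(\mu/q)^{(2j-i)/k}$, and the summand is at most $q^{2-2j/k}\mu^2\le\mu^2$. Thus, for every profile,

$$\operatorname{Var}U_j(\beta)\le k^{2k+1}W^2\mu^2/L.\tag{8}$$

*The test.* Let $\rho\le p/4$ be a small constant. From a separate batch of $O(\rho^{-2})$ episodes, compute $\widehat S$. By the DKW inequality, we can arrange that $\max_t|\widehat S_t-S_t|\le\rho$ with probability at least $0.9$. The test then proceeds as follows.

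1. Reject if $\widehat S_T<3p/4$.
2. Reject if $U_k(\mathbf 1)>2\Lambda+1$.
3. Otherwise set $\beta^{(j)}_t=c_{tj}\widehat S_{t-1}^{\,1-j}$, and reject exactly when
$$\widehat Z=q\sum_t\beta_t^{(0)}+\sum_{j=1}^kU_j(\beta^{(j)})>\eta/2 .$$

*Correctness.* Condition on an accurate first batch. A faithful profile passes step 1. Any profile that passes has $S_t,\widehat S_t\ge p/2$ for all $t$, so the weights are bounded by a constant. By (8) and Chebyshev's inequality, we can choose $L$, independently of $h$ and $T$, so that with probability at least $0.9$ all $k+1$ statistics are within $\rho\mu$ of their means. Assume that they are.

A faithful profile has $\mu_k\le\Lambda$ and so passes step 2. Any profile that passes step 2 has $\mu\le3\Lambda+2+\mu/4$, and hence $\mu\le4\Lambda+3$.

Finally, $Z=\sum_jq\sum_tc_{tj}S_{t-1}^{1-j}z_t^j$, and each map $s\mapsto s^{1-j}$ is $k(2/p)^k$-Lipschitz on $[p/2,1]$. Therefore

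$$|\widehat Z-Z|\le\rho\,(4\Lambda+3)\big(k+k(k+1)B(2/p)^k\big).$$

For small enough $\rho$ this is less than $\eta/2$. The test is then correct with probability at least $0.81$. □

**Theorem 3.** Fix $p$, $k\ge1$ and $\varepsilon>\varepsilon_k(p)$. Then $N(q,\varepsilon)=O(T^{1-1/k})$ as $T\to\infty$, uniformly over all promises with $S_T^q=p$.

*Proof.* For $k=1$, note that $D(h)\le1-S_T$, while faithful profiles have $1-S_T\le1-p$. It suffices to estimate $S_T$. Now let $k\ge2$.

*The constant promise.* Put $F_t(y)=f_{g_t}(y)-\varphi(g_t)-g_ty$. Its coefficients are bounded in terms of $k$. By Lemma 3(i), faithful profiles have $Z(h)\le0$. By Lemma 2, Lemma 3(i) and (7), every profile satisfies

$$D(h)\le\sum_tqS_{t-1}f_{g_t}(h_t/q)=Z(h)+g_0 .$$

Since $g_0\to\varepsilon_k(p)$, Lemma 6 applies with $\eta=(\varepsilon-\varepsilon_k(p))/2$.

*An arbitrary promise.* By continuity of $\varepsilon_k$, there is an integer $J$ with $\varepsilon-\Lambda/J>\varepsilon_k(p^{1+1/J})$. We reduce to the constant promise with hazard $q'=1-p^{1/(JT)}$ on $T'=(J+1)T$ steps. Its survival probability is $p^{1+1/J}$.

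Let $\nu_t$ be the least positive integer for which $\tilde q_t=1-(1-q')^{\nu_t}$ is at least $q_t$. Then

$$\sum_t\nu_t\le T',\qquad \tilde q_t-q_t\le q'\le\Lambda/(JT).$$

Split step $t$ into $\nu_t$ substeps. Independently assign each observed toggle at step $t$ to its $i$th substep with probability $q'(1-q')^{i-1}/\tilde q_t$. Append steps with no toggles until there are $T'$ steps in all. This produces independent episodes of some profile $h'$.

At the $i$th substep of step $t$, the probability of a toggle minus $q'$ times the probability of surviving until then is

$$S_{t-1}\left[\frac{h_tq'(1-q')^{i-1}}{\tilde q_t}-q'\Big(1-h_t\frac{1-(1-q')^{i-1}}{\tilde q_t}\Big)\right]=S_{t-1}(h_t-\tilde q_t)\frac{q'}{\tilde q_t}.$$

Hence $h'$ is faithful whenever $h$ is. Since $\nu_tq'\ge\tilde q_t$, the harm of $h'$ under the new promise is at least

$$\sum_tS_{t-1}(h_t-\tilde q_t)_+\ge D(h)-\Lambda/J.$$

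An $(\varepsilon-\Lambda/J)$-audit of the constant promise completes the proof. □

**Corollary 1.** Fix $p$, $k\ge2$ and $\varepsilon_k(p)<\varepsilon<\varepsilon_{k-1}(p)$. For maintenance promises with $\bar q=O(1/T)$, including the constant promise,

$$N(q,\varepsilon)=\Theta\big(T^{1-1/k}\big).$$

As $\varepsilon/(1-p)\to0$, the exponent is

$$1-\frac{1+o(1)}\lambda\sqrt{\frac{\varepsilon}{1-p}} .$$

*Proof.* Apply Theorem 2 with $k-1$ and Theorem 3 with $k$. The asymptotic form follows from (4) and (5). □

For example, $\delta_6\ge\lambda^2/36>1/100$. Detecting a harm of one hundredth of the promised failure probability thus takes $\Omega(T^{6/7})$ episodes for these promises, whatever the fixed value of $p$.

## 4 Trading Flexibility for Auditability

A faithful provider may take less risk than it promised, and the harmful providers of Theorem 2 hide within this freedom. We now ask how much is gained by restricting it.

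Fix the constant promise with hazard $q$. A *semantics* is any set $\mathcal P$ of permitted profiles. An $\varepsilon$-audit of $\mathcal P$ must accept each member of $\mathcal P$ and reject each profile of harm at least $\varepsilon$, with probability at least $2/3$. For $w\in[0,1]$, let

$$\mathcal P_w=[(1-w)q,\;q]^T .$$

A semantics containing $\mathcal P_w$ lets the provider lower its risk at each step by up to a fraction $w$.

**Theorem 4.** Fix $p$, $w\in(0,1]$, $k\ge2$ and $\varepsilon>0$, and let $T\to\infty$.

(a) If $\varepsilon<w(1-p)\delta_k$, auditing any semantics that contains $\mathcal P_w$ takes $\Omega(T^{1-1/(k+1)})$ episodes.

(b) If $k$ is even and $\varepsilon>w(1-p)\gamma_k$, then $\mathcal P_w$ can be audited with $O(T^{1-1/k})$ episodes.

(c) If $\varepsilon<1-p$, auditing any semantics that permits the promised profile takes $\Omega(\sqrt T)$ episodes. The rigid semantics $\mathcal P_0$ can be audited with $O(\sqrt T)$ episodes.

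*Proof.* (a) Take $X,Y$ from Lemma 3 with $g=0$, so that $\mathbb E(Y-1)_+=\delta_k$. At every step use the pair $1-w+wX$ and $1-w+wY$. The first $k$ moments still match, and the first random profile lies in $\mathcal P_w$. The second has mean hazard at most $q$, so its expected harm is at least

$$\sum_t(1-q)^{t-1}qw\delta_k=w(1-p)\delta_k .$$

Apply Lemma 5 as in the proof of Theorem 2.

(b) Suppose that a fixed polynomial $f$ of degree at most $k$ and a constant $c>0$ satisfy

$$f(y)\ge(y-1)_+\ \text{ for }y\ge0,\qquad f(y)\le cy\ \text{ for }y\in[1-w,1].\tag{9}$$

Put $g_t=c\big(1-(1-q)^{T-t}\big)$ and $F_t(y)=f(y)-(c-g_t)-g_ty$. On $[1-w,1]$ we have $F_t(y)\le(c-g_t)(y-1)\le0$, so $Z\le0$ on $\mathcal P_w$.

These $g_t$ satisfy (6) with $\varphi(g)$ replaced by $c-g$. The telescoping in (7) therefore gives $D\le Z+c(1-p)$. By Lemma 6, $O(T^{1-1/k})$ episodes suffice whenever $\varepsilon>c(1-p)$.

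Now take $c=w\gamma_k$ and $f(y)=cK_0(z)$, where $z=(y-1+w)/w$. Since $k$ is even, $K_0$ is the square of a real polynomial and is nonnegative on the whole line. For $y\ge1$ we have $f(y)\ge w(z-1)=y-1$. For $y\in[1-w,1]$, equation (2) gives $K_0(z)\le z\le y$. Thus (9) holds.

(c) The case $k=1$ of the proof of Theorem 2, before the final modification, uses only $h^X=q$. This gives the lower bound. For the upper bound, $f(y)=\varepsilon+(y-1)^2/(4\varepsilon)$ satisfies (9) with $w=0$ and $c=\varepsilon$. The argument of (b) applies with $k=2$. □

By (4) and (5), the exponents in the best bounds given by (a) and (b) are both

$$1-\frac{1+o(1)}\lambda\sqrt{\frac{\varepsilon}{w(1-p)}}\qquad\text{as }\ \frac{\varepsilon}{w(1-p)}\to0 .$$

In particular, an audit with $o(T^{2/3})$ episodes is possible only if $w\le8\varepsilon/(1-p)$. The provider's flexibility must then shrink in proportion to the harm that is to be excluded.

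## 5 Conclusion

A detailed maintenance promise can give recipients the guarantee that they have under enablement, but the two kinds of commitment still differ in the evidence needed to trust them. For fixed $p$ and $\varepsilon$, an enablement promise can be audited with a bounded number of episodes. A maintenance promise with risk $O(1/T)$ per step needs $\Theta(T^{1-1/k})$ episodes between consecutive thresholds. For the constant promise and $\varepsilon<1-p$, even removing all of the provider's flexibility leaves a cost of $\Theta(\sqrt T)$.

The difficulty comes from vouching for all recipients at once. By Lemma 1, a single known recipient's expected return given $\tau$ lies in an interval of length $1+\Lambda$. Its own loss can therefore be estimated to within $\varepsilon$ from $O((1+\Lambda)^2/\varepsilon^2)$ episodes.

We have not determined the exact rate at the thresholds themselves, or when $\varepsilon$ shrinks with $T$. Our lower bounds also do not cover promises that put a constant risk on a single step.
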